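# A PARAMETER-FREE IMPLICIT PROJECTION METHOD AND COMPLEXITY BOUNDS FOR δ-MONOTONE QUASI-VARIATIONAL INEQUALITIES IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

***Abstract*** – We solve quasi-variational inequalities whose operator need not be strongly monotone or Lipschitz continuous. The operator is only assumed nonconstant and δ-monotone, on a real Hilbert space of dimension at least two. The projection onto the feasible set is assumed $\lambda$-Lipschitz in the state, with $\lambda<\delta$. An implicit projection method that uses no constant of the problem converges strongly and linearly, and its residual contracts with asymptotic factor at most $\sqrt{(1-\delta^2)/(1-\lambda^2)}$. A second method uses $\delta$, $\lambda$ and a bound $R$ on the initial error. It reaches accuracy $\varepsilon$ with $O((\delta^2-\lambda^2)^{-1}\log(R/\varepsilon))$ operator evaluations, each followed by a linear minimization over the intersection of a feasible set and a ball. In infinite dimension, for $\delta$ bounded away from $1$, this order is optimal among deterministic methods.

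*Keywords – Quasi-Variational Inequality; Implicit Projection Method; δ-Monotonicity; Linear Convergence; Complexity.*

## 1. INTRODUCTION

Variational inequalities describe equilibria under constraints in mechanics, economics and optimization. When the constraint set $N(s)$ depends on the unknown $s$, one obtains a quasi-variational inequality (QVI), a model that goes back to impulse control [4].

The standard theory assumes that the operator $M$ is $\xi$-strongly monotone and $\tau$-Lipschitz continuous, and that $s\mapsto P_{N(s)}(z)$ is $\lambda$-Lipschitz for every $z$. Noor and Oettli [14] proved unique solvability for $\lambda<1-\sqrt{1-\xi^2/\tau^2}$. Nesterov and Scrimali [13] relaxed this to $\lambda<\xi/\tau$ and gave a linearly convergent two-level method. For moving sets and gradient operators, Wachsmuth [20] obtained the condition $\lambda<2\sqrt{\xi\tau}/(\xi+\tau)$. He also showed that the last two conditions are sharp in terms of $\xi$ and $\tau$.

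Inertial methods were introduced in this setting by Shehu et al. [18]. Rather, Ahmad and Namgyal [16] studied the scheme

$$t^m=s^m+\Theta_m(s^m-s^{m-1}),\qquad s^{m+1}=(1-\gamma_m)t^m+\gamma_mP_{N(t^m)}\Big[\tfrac{s^m+t^m}{2}-\rho M\big(\tfrac{s^m+t^m}{2}\big)\Big].$$

Their main theorem asserts strong convergence under the standard assumptions and a restriction on $\rho$. Its proof uses $\lambda+1-2\rho\xi+\rho^2\tau^2<1$, which forces $\lambda<\xi^2/\tau^2$.

Later, Yao et al. [21] proved linear convergence of an inertial method under the Noor–Oettli condition. Jardim et al. [10] proved it for a decoupling method on moving sets. Both results require strong monotonicity and Lipschitz continuity. Alizadeh and Jalilzadeh [1] replaced strong monotonicity by a quadratic growth condition.

In this paper we drop both assumptions on $M$ and keep only one of their consequences: the angle between $M(s)-M(t)$ and $s-t$ has cosine at least some $\delta>0$. Our results hold for $\lambda<\delta$, provided that $M$ is nonconstant and the dimension is at least two, or that $M$ satisfies the standard assumptions.

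- An implicit projection method converges strongly and linearly without knowing any constant of the problem (Theorem (4.1)).
- A second method, given $\delta$, $\lambda$ and an initial error bound $R$, needs $O((\delta^2-\lambda^2)^{-1}\log(R/\varepsilon))$ evaluations of $M$ and local linear minimizations (Theorem (5.1)).
- In infinite dimension, for $\delta$ bounded away from $1$, every deterministic method needs this order of evaluations, even for affine operators (Theorem (5.2)).

The conditions of [13] and [20] are special cases of $\lambda<\delta$. To our knowledge, no linear rate was previously known for QVIs with general δ-monotone operators.

Section 2 collects definitions and lemmas. Section 3 presents the implicit method and Section 4 proves its convergence. Section 5 treats complexity, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal G$ be a real Hilbert space and let $M:\mathcal G\to\mathcal G$. Let $N:\mathcal G\to2^{\mathcal G}$ have nonempty closed convex values. The QVI is to find $s\in N(s)$ such that

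$$\langle M(s),t-s\rangle\ge0\quad\text{for all }t\in N(s).\tag{2.1}$$

A vector $v$ is *normal* to a closed convex set $C$ at $y\in C$ if $\langle v,t-y\rangle\le0$ for all $t\in C$. The metric projection satisfies $y=P_C(z)$ if and only if $y\in C$ and $z-y$ is normal to $C$ at $y$.

**Definition (2.1).** [11] For $0<\delta\le1$, the mapping $M$ is *δ-monotone* if

$$\langle M(s)-M(t),s-t\rangle\ge\delta\|M(s)-M(t)\|\,\|s-t\|\quad\text{for all }s,t\in\mathcal G.\tag{2.2}$$

For linear $M$, the best $\delta$ is Gustafson's cosine of the operator [8]. We use the following assumptions.

**(A1)** $M$ is δ-monotone, it is a homeomorphism of $\mathcal G$ onto itself, and $M^{-1}$ is Hölder continuous on bounded sets.

**(A2)** $\|P_{N(s)}(z)-P_{N(t)}(z)\|\le\lambda\|s-t\|$ for all $s,t,z\in\mathcal G$.

**(A3)** $0\le\lambda<\delta$.

Assumption (A2) is the one used in [13, 14, 16]. The regularity in (A1) is essentially automatic.

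**Lemma (2.1).** Assumption (A1) holds in each of the following cases.

(i) $\dim\mathcal G\ge2$, and $M$ is nonconstant and δ-monotone.

(ii) $M$ is $\xi$-strongly monotone and $\tau$-Lipschitz continuous, and $\delta=\xi/\tau$. If $M$ is also a gradient, one may take $\delta=2\sqrt{\xi\tau}/(\xi+\tau)$.

Proof. (i) Kovalev [11] proved that such a mapping is quasisymmetric. That is, it is a homeomorphism onto its image, and

$$\frac{\|M(x)-M(z)\|}{\|M(y)-M(z)\|}\le\phi\Big(\frac{\|x-z\|}{\|y-z\|}\Big)$$

for distinct $x,y,z$ and some homeomorphism $\phi$ of $[0,\infty)$. Hence $\|M(y)\|\to\infty$ as $\|y\|\to\infty$. A continuous monotone mapping with this property is surjective [3, Ch. 21]. The inverse of a quasisymmetric mapping is quasisymmetric, and a quasisymmetric mapping of a connected space is Hölder continuous on bounded sets [9, Chs. 10–11].

(ii) Here $M$ is bijective with a $1/\xi$-Lipschitz inverse, and (2.2) with $\delta=\xi/\tau$ is immediate. A gradient satisfies

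$$(\xi+\tau)\langle M(s)-M(t),s-t\rangle\ge\xi\tau\|s-t\|^2+\|M(s)-M(t)\|^2$$

by [20, Lemma 3.4]. The arithmetic–geometric mean inequality gives the second value of $\delta$. ∎

**Example (2.1).** A self-adjoint operator $A$ with spectrum in $[a,ka]$, $a>0$, satisfies the Kantorovich inequality $\langle Ax,x\rangle\ge\frac{2\sqrt k}{1+k}\|Ax\|\|x\|$. Applying it to the derivative of $M$ and integrating along segments gives two examples.

(a) For $1<p<\infty$ and $f\in\mathcal G$, the operator $M(s)=\|s\|^{p-2}s-f$, with $M(0)=-f$, is δ-monotone with $\delta=2\sqrt{p-1}/p$. For $p\ne2$ it is neither strongly monotone nor Lipschitz continuous. On $H_0^1$ it is a Kirchhoff operator. Finite sums of translates of such operators are also covered, since (2.2) is preserved under addition.

(b) For $0<2\xi<\tau$, the operator $M(s)=\max\{\xi,\min\{\|s\|,\tau/2\}\}\,s$ has best constants $\xi$ and $\tau$. It is δ-monotone with $\delta=2\sqrt2/3$. As $\tau/\xi\to\infty$, the thresholds of [13, 14, 20] tend to zero, whereas (A3) still allows every $\lambda\le0.94$.

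The next lemma restates (A2) in terms of angles.

**Lemma (2.2).** Let (A2) hold. If $v$ is normal to $N(s)$ at $x$ and $v'$ is normal to $N(t)$ at $y$, then

$$\langle x-y,v-v'\rangle\ge-\lambda\|s-t\|\,\|v-v'\|.\tag{2.3}$$

Proof. For a nonempty closed convex set $C$, put

$$f_C(z)=\sup_{w\in C}\big(\langle z,w\rangle-\tfrac12\|w\|^2\big)=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,C)^2 .$$

Then $\nabla f_C=P_C$. By (A2), $f_{N(s)}-f_{N(t)}$ is Lipschitz with constant $\lambda\|s-t\|$. Thus, for $k>0$,

$$f_{N(s)}(kv')+f_{N(t)}(kv)\le f_{N(s)}(kv)+f_{N(t)}(kv')+k\lambda\|s-t\|\|v-v'\|.$$

The left side is at least $k\langle v',x\rangle+k\langle v,y\rangle-\frac12\|x\|^2-\frac12\|y\|^2$. By normality, $f_{N(s)}(kv)\le k\langle v,x\rangle$ and $f_{N(t)}(kv')\le k\langle v',y\rangle$. Divide by $k$ and let $k\to\infty$. ∎

**Lemma (2.3).** Let (A2) hold with $\lambda<1$. For each $z$, the equation $y=P_{N(y)}(z)$ has a unique solution $y=Q(z)$, and $Q$ is Lipschitz continuous. A point $s$ solves (2.1) if and only if $s=Q(s-\rho M(s))$ for one, equivalently every, $\rho>0$.

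Proof. The mapping $y\mapsto P_{N(y)}(z)$ is a contraction. Its fixed points for $z$ and $z'$ satisfy $\|Q(z)-Q(z')\|\le\lambda\|Q(z)-Q(z')\|+\|z-z'\|$. The last claim follows from the characterization of the projection. ∎

**Lemma (2.4).** Let (A1)–(A3) hold. If $v$ is normal to $N(s)$ at $s$ and $v'$ is normal to $N(t)$ at $t$, then

$$\|M(s)-M(t)\|\le\frac{1+\lambda}{\delta-\lambda}\,\big\|(M(s)+v)-(M(t)+v')\big\|.\tag{2.4}$$

Proof. Assume $s\ne t$, and put $d=M(s)-M(t)$ and $e=d+v-v'$. By (2.2) and (2.3),

$$\delta\|s-t\|\|d\|\le\langle s-t,e\rangle-\langle s-t,v-v'\rangle\le\|s-t\|\big(\|e\|+\lambda\|e\|+\lambda\|d\|\big).\qquad∎$$

## 3. Iterative Algorithm

Condition (2.2) says nothing about the size of $M$, so the stepsize must be found during the iteration. We use the secant quotient of Barzilai and Borwein [2], but impose it on the step being taken instead of the previous one. The feasible set is also evaluated at the new iterate.

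**Iterative Algorithm 3.1.** Choose tolerances $\theta_m\in[0,1)$ with $\theta_m\to0$, for instance $\theta_m=1/(m+2)$. Choose $z\in\mathcal G$, and set $s^0=Q(z)$ and $e^0=M(s^0)$.

Iterative step: If $s^m$ solves (2.1), stop. Otherwise find $\rho_m>0$ and $s^{m+1}$ such that

$$s^{m+1}=P_{N(s^{m+1})}\big(s^m-\rho_mM(s^m)\big),\tag{3.1}$$

$$\left|\frac{\rho_m\|M(s^m)-M(s^{m+1})\|^2}{\langle s^m-s^{m+1},M(s^m)-M(s^{m+1})\rangle}-1\right|\le\theta_m.\tag{3.2}$$

Define the residual

$$e^{m+1}=\frac{s^m-s^{m+1}}{\rho_m}-M(s^m)+M(s^{m+1}).$$

By construction, $e^m-M(s^m)$ is normal to $N(s^m)$ at $s^m$ for every $m$. For a given $\rho_m$, equation (3.1) is the fixed point equation of a contraction and involves no further evaluation of $M$. We assume that it is solved exactly.

**Lemma (3.1).** Let (A1)–(A3) hold. Suppose that $s\in N(s)$ does not solve (2.1), and that $e-M(s)$ is normal to $N(s)$ at $s$. For $\rho>0$ put

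$$y_\rho=Q(s-\rho M(s)),\quad a_\rho=\frac{s-y_\rho}{\rho},\quad d_\rho=M(s)-M(y_\rho),\quad\sigma(\rho)=\frac{\|d_\rho\|^2}{\langle a_\rho,d_\rho\rangle}.$$

Then:

(i) $(1-\lambda^2)\|a_\rho\|^2\le\|e\|^2$.

(ii) $\sigma$ is positive and continuous, $\sigma(\rho)\to0$ as $\rho\to0$, and $\sigma(\rho)>1$ for all large $\rho$.

Proof. (i) The vector $a_\rho-M(s)$ is normal to $N(y_\rho)$ at $y_\rho$. Apply (2.3) to this normal and to $e-M(s)$, and divide by $\rho$. This gives $\langle a_\rho,e-a_\rho\rangle\ge-\lambda\|a_\rho\|\|e-a_\rho\|$. Therefore

$$\|e\|^2\ge\|a_\rho\|^2-2\lambda\|a_\rho\|\|e-a_\rho\|+\|e-a_\rho\|^2\ge(1-\lambda^2)\|a_\rho\|^2.$$

(ii) Lemma (2.3) gives $y_\rho\ne s$, so $a_\rho$ and $d_\rho$ are nonzero. By (2.2), $\sigma$ is well defined and continuous, and

$$\frac{\|d_\rho\|}{\|a_\rho\|}\le\sigma(\rho)\le\frac{\|d_\rho\|}{\delta\|a_\rho\|}.\tag{3.3}$$

No sequence of stepsizes can satisfy both $y_\rho\to s$ and $a_\rho\to0$. Indeed, passing to the limit in $y_\rho=Q(y_\rho+a_\rho-M(s))$ would show that $s$ solves (2.1).

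As $\rho\to0$, part (i) gives $y_\rho\to s$. Hence $d_\rho\to0$ and $\liminf\|a_\rho\|>0$, and (3.3) yields $\sigma(\rho)\to0$.

Now suppose that $\sigma(\rho)\le1$ along a sequence $\rho\to\infty$. Then $\|d_\rho\|\le\|a_\rho\|$, which is bounded by (i). By (A1), $y_\rho$ is bounded, so $a_\rho\to0$. It follows that $d_\rho\to0$, and hence $y_\rho\to s$. This was excluded above. ∎

Condition (3.2) reads $|\sigma(\rho_m)-1|\le\theta_m$, so it can always be met. If $\theta_m>0$, a suitable $\rho_m$ is found in finitely many trials, by doubling or halving followed by bisection.

## 4. Main Result

Put

$$q=\sqrt{\frac{1-\delta^2}{1-\lambda^2}},\qquad q_m=\sqrt{\frac{1-\delta^2+\delta^2\theta_m^2}{1-\lambda^2}}.$$

Under (A3), $q_m\to q<1$.

**Theorem (4.1).** Let (A1)–(A3) hold. Then the QVI (2.1) has a unique solution $s^*$. Algorithm 3.1 either stops at $s^*$ or converges strongly to it, and its iterates satisfy

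$$\|e^{m+1}\|\le q_m\|e^m\|,\qquad\|M(s^m)-M(s^*)\|\le\frac{1+\lambda}{\delta-\lambda}\|e^m\|.\tag{4.1}$$

There are $K,\alpha>0$, independent of $m$, such that $\|s^m-s^*\|\le K\|e^m\|^\alpha$. In particular, an infinite run satisfies

$$\limsup_{m\to\infty}\|s^m-s^*\|^{1/m}\le q^\alpha<1.$$

If $M$ is strongly monotone, one may take $\alpha=1$.

Proof. Write $a,d,\sigma$ for the quantities of Lemma (3.1) with $s=s^m$ and $\rho=\rho_m$. Then $e^{m+1}=a-d$ and $\|d\|^2=\sigma\langle a,d\rangle$. By (2.2),

$$\langle a,d\rangle=\sigma\frac{\langle a,d\rangle^2}{\|d\|^2}\ge\sigma\delta^2\|a\|^2.$$

Since $0<\sigma<2$ and $\sigma(2-\sigma)\ge1-\theta_m^2$, we obtain

$$\|e^{m+1}\|^2=\|a\|^2-(2-\sigma)\langle a,d\rangle\le(1-\delta^2+\delta^2\theta_m^2)\|a\|^2.$$

Lemma (3.1)(i) now gives the first inequality in (4.1).

If the algorithm stops, it has found a solution $s^*$. Otherwise $e^m\to0$, because $q_m\to q<1$. By (2.4), the sequence $M(s^m)$ is Cauchy, so by (A1) the iterates converge strongly to some $s^*$. Passing to the limit in

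$$s^m=Q\big(s^m+e^m-M(s^m)\big)$$

shows that $s^*$ solves (2.1).

At a solution $s$, the vector $-M(s)$ is normal to $N(s)$. Thus (2.4) and the injectivity of $M$ give uniqueness. Inequality (2.4) also gives the second estimate in (4.1).

Finally, apply the Hölder continuity of $M^{-1}$ on a bounded set containing $M(s^*)$ and all $M(s^m)$. For strongly monotone $M$, the inverse is Lipschitz continuous. ∎

**Remark (4.1).** By Lemma (2.1)(ii), Theorem (4.1) applies to every problem with the standard assumptions and $\lambda<\xi/\tau$, and so covers the range of [16]. It adds a linear rate, needs no knowledge of $\xi,\tau,\lambda$, and includes the operators of Example (2.1). Remark (5.1) shows that (A3) cannot be weakened to $\lambda\le\delta$.

## 5. Complexity bound of the algorithm

Theorem (4.1) does not bound the number of trial stepsizes, and its rate for the distance involves the exponent $\alpha$. We now give a second method whose cost depends only on $\delta$, $\lambda$ and $R/\varepsilon$. Assumptions (A1)–(A3) are in force, and $\delta$ and $\lambda$ are known.

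Following [13], let $T(w)$ be the solution of the variational inequality for $M$ on the fixed set $N(w)$. It exists and is unique by Theorem (4.1) with $\lambda=0$. Apply (2.2) and (2.3) to the normals $-M(T(w))$ and $-M(T(w'))$. Since $M$ is injective, this gives

$$\|T(w)-T(w')\|\le\frac\lambda\delta\|w-w'\|.$$

Hence $F=\frac12(I-T)$ is $1$-Lipschitz and $\eta$-strongly monotone, with

$$\eta=\frac{\delta-\lambda}{2\delta},\qquad F(s^*)=0.$$

Call $(u,\kappa)$ an *estimate at $w$* if $\kappa>0$ and $\|u-F(w)\|\le\kappa$.

A *round* improves an estimate $(u,\kappa)$ at $w$ as follows. Put $r=\delta\kappa/2$, $k=\lceil12/\delta^2\rceil$ and $x_0=P_{N(w)}(w-2u)$. For $i=0,\dots,k-1$, choose

$$x_{i+1}\in\operatorname{argmin}\{\langle M(x_i),y\rangle:\ y\in N(w),\ \|y-x_i\|\le r\}.\tag{5.1}$$

The round returns $\big((w-x_k)/2,\ \kappa/2\big)$.

A minimizer in (5.1) exists by weak compactness. For minimization problems, this local step appears in Ferris and Zavriev [6], and inequality (5.2) below is the basis of the analysis of Richtárik et al. [17]. Geometrically decreasing step lengths under an angle condition go back to Shor and Goffin; see [7].

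**Lemma (5.1).** A round returns an estimate at $w$ and uses at most $13/\delta^2$ evaluations of $M$.

Proof. Let $t=T(w)$, so that $\|x_0-t\|\le2\kappa$. Write $x=x_i$ and $y=x_{i+1}$.

The centre of the ball lies in $N(w)$, so the sum rule for normal cones gives $M(x)+v+\gamma(y-x)=0$. Here $v$ is normal to $N(w)$ at $y$, $\gamma\ge0$, and $\gamma=0$ unless $\|y-x\|=r$. We have $\langle v,y-t\rangle\ge0$ and $\langle M(t),y-t\rangle\ge0$. Hence

$$\gamma\langle x-y,y-t\rangle\ge\langle M(x)-M(t),y-t\rangle\ge\|M(x)-M(t)\|\big(\delta\|x-t\|-r\big).$$

If $\|x-t\|>\kappa/2$, the right side is positive. Then $\gamma>0$, $\|y-x\|=r$ and $\langle x-y,y-t\rangle>0$. So $y=P_{N(w)}(x-M(x)/\gamma)$ is a projection step, and

$$\|y-t\|^2\le\|x-t\|^2-r^2.\tag{5.2}$$

If $\|x-t\|\le\kappa/2$, then $\|y-t\|\le\kappa/2+r\le\kappa$.

Thus the iterates never leave the ball of radius $\kappa$ about $t$ once they are in it. By (5.2) they enter it within $3\kappa^2/r^2=12/\delta^2$ steps. Therefore $\|(w-x_k)/2-F(w)\|\le\kappa/2$. ∎

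Evaluating $T$ accurately at every outer step would cost an extra logarithmic factor. We avoid it by a recursion that needs accurate estimates only rarely. Its invariant (5.3) is of the kind used for hybrid proximal methods [19] and Halpern's iteration [5]. For the composition of fixed point algorithms with exact evaluations, see [22].

Put $\mu_j=2^{j-3}$ and $\nu_j=16^{-j}$. The procedure $\mathcal D_j(a,h,u,\kappa)$ takes points $a,h\in\mathcal G$ and an estimate $(u,\kappa)$ at $a$ with $4\kappa\le\|u-h\|$.

The procedure $\mathcal D_0$ returns $a-(u-h)/4$. The procedure $\mathcal D_{j+1}$ has four steps.

1. Compute $w_1=\mathcal D_j(a,h,u,\kappa)$. Put $D=\|w_1-a\|$ and $\kappa'=\nu_jD/8$.
2. Apply $4j+5$ rounds at $w_1$ to $(u,4D)$, obtaining $(u_1,\kappa')$.
3. Put $b=\frac12(a+w_1)-\mu_j(u_1-h)$ and $h'=\frac12(h+u_1)$. Apply $4j+5$ rounds at $b$ to $(u_1,4D)$, obtaining $(u_2,\kappa')$.
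4. If $\|u_2-h'\|<4\kappa'$, return $b$. Otherwise return $\mathcal D_j(b,h',u_2,\kappa')$.

**Lemma (5.2).** The procedure $\mathcal D_j$ is well defined and uses at most $18\cdot2^j-8j-18$ rounds. Its output $w$ satisfies

$$\langle F(w)-h,a-w\rangle\ge\mu_j\|F(w)-h\|^2+\nu_j\|a-w\|^2.\tag{5.3}$$

Proof. For $j=0$, put $d=u-h$ and $z=F(w)-u$. Then $\|z\|\le\|w-a\|+\kappa\le\|d\|/2$. The left side of (5.3) equals

$$\tfrac14\langle d+z,d\rangle=\tfrac18\big(\|d+z\|^2+\|d\|^2-\|z\|^2\big)\ge\tfrac18\|d+z\|^2+\tfrac1{16}\|d\|^2,$$

as required.

Assume the lemma for $j$. Write $\mu=\mu_j$ and $\nu=\nu_j$, and note that $\mu\ge1/8$ and $\mu\nu\le1/8$. By translating the argument and the values of $F$, we may assume $a=h=0$. With $g_1=F(w_1)$, the induction hypothesis reads

$$-\langle g_1,w_1\rangle\ge\mu\|g_1\|^2+\nu D^2.\tag{5.4}$$

We first check that the rounds start from valid estimates. By (5.4), $\mu\|g_1\|\le D$, so

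$$3\kappa\le\|u\|-\kappa\le\|F(0)\|\le\|g_1\|+D\le9D.$$

Thus $D>0$ and $\kappa+D\le4D$, which makes $(u,4D)$ an estimate at $w_1$. Next, $\mu\|u_1\|\le D+\mu\kappa'\le65D/64$. Hence $\|b\|\le2D$ and $\|b-w_1\|\le2D$, which makes $(u_1,4D)$ an estimate at $b$.

Let $w$ be the output, and put

$$g=F(w),\qquad g'=g-u_1/2,\qquad E=\|w-b\|,\qquad\zeta=u_1-g_1.$$

In both cases of Step 4,

$$\langle g',b-w\rangle\ge\mu\|g'\|^2+\nu E^2-25\mu\kappa'^2.\tag{5.5}$$

In the first case this holds because $w=b$ and $\|g'\|\le5\kappa'$. In the second it follows from the induction hypothesis.

Add twice (5.5), half of (5.4), and the inequality $\langle g-g_1,w-w_1\rangle\ge0$. Since $b=w_1/2-\mu u_1$, the result is

$$-\langle g,w\rangle+\langle\zeta,w-\tfrac12w_1\rangle-2\mu\langle g',u_1\rangle\ge2\mu\|g'\|^2+\tfrac\mu2\|g_1\|^2+2\nu E^2+\tfrac\nu2D^2-50\mu\kappa'^2.$$

Substitute $w-\frac12w_1=(w-b)-\mu u_1$ and $g_1=u_1-\zeta$, and use $g=g'+u_1/2$. We get

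$$-\langle g,w\rangle\ge2\mu\|g\|^2+\tfrac\mu2\|\zeta\|^2-\langle\zeta,w-b\rangle+2\nu E^2+\tfrac\nu2D^2-50\mu\kappa'^2.$$

Now $|\langle\zeta,w-b\rangle|\le\kappa'E\le\frac\nu{16}(D^2+E^2)$ and $50\mu\kappa'^2\le\frac\nu8D^2$. Also $\|w\|^2\le(E+2D)^2\le5E^2+5D^2$. Therefore

$$-\langle g,w\rangle\ge2\mu\|g\|^2+\tfrac\nu{16}(31E^2+5D^2)\ge2\mu\|g\|^2+\tfrac\nu{16}\|w\|^2,$$

which is (5.3) for $j+1$.

The maximal number of rounds $L_j$ satisfies $L_0=0$ and $L_{j+1}\le2L_j+8j+10$. The stated bound follows by induction. ∎

**Iterative Algorithm 5.1.** Choose $s^0$ and $R>0$ with $\|s^0-s^*\|\le R$. Let $J$ be the least integer with $2^J\ge16/\eta$, and put $R_m=2^{-m}R$.

Iterative step: Apply $J$ rounds at $s^m$ to $(0,R_m)$, obtaining $(u,\kappa)$. If $\|u\|<4\kappa$, set $s^{m+1}=s^m$. Otherwise set $s^{m+1}=\mathcal D_J(s^m,0,u,\kappa)$.

**Theorem (5.1).** Let (A1)–(A3) hold. Then Algorithm 5.1 satisfies $\|s^m-s^*\|\le2^{-m}R$. For $0<\varepsilon<R$, it reaches accuracy $\varepsilon$ with at most

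$$\frac{3\cdot10^4}{\delta^2-\lambda^2}\Big\lceil\log_2\frac R\varepsilon\Big\rceil$$

evaluations of $M$. The same bound holds for the number of steps (5.1) and for the number of projections.

Proof. Suppose $\|s^m-s^*\|\le R_m$. Then $\|F(s^m)\|\le R_m$, so $(0,R_m)$ is an estimate at $s^m$. After $J$ rounds, $\kappa\le\eta R_m/16$.

If $\|u\|<4\kappa$, strong monotonicity of $F$ gives

$$\|s^m-s^*\|\le\|F(s^m)\|/\eta\le5R_m/16\le R_{m+1}.$$

Otherwise put $g=F(s^{m+1})$. By (5.3) and $\langle g,s^{m+1}-s^*\rangle\ge0$,

$$\mu_J\|g\|^2\le\langle g,s^m-s^{m+1}\rangle\le\langle g,s^m-s^*\rangle\le\|g\|R_m.$$

Since $\mu_J\eta\ge2$, we obtain $\|s^{m+1}-s^*\|\le\|g\|/\eta\le R_{m+1}$.

By Lemma (5.2), one iteration uses at most $18\cdot2^J<1152\,\delta/(\delta-\lambda)$ rounds. Multiply by $13/\delta^2$ and use $\delta+\lambda\le2\delta$. ∎

We now prove a lower bound. The shift operator used below is a standard device; see [12, 15].

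**Theorem (5.2).** Let $\mathcal G$ be infinite-dimensional, $0\le\lambda<\delta<1$, $R>0$ and $n\ge0$. Consider any deterministic method that starts from $s^0=0$, knows $\delta,\lambda,R$ and $N$ completely, evaluates $M$ at most $n$ times, and returns a point $\hat s$. There is a problem satisfying (A1)–(A3), with $M$ affine and $\|s^*\|=R$, for which

$$\|\hat s-s^*\|\ge q^nR.$$

Consequently, guaranteeing accuracy $\varepsilon<R$ requires at least

$$\frac{2(1-\delta^2)}{\delta^2-\lambda^2}\,\ln\frac R\varepsilon$$

evaluations of $M$.

Proof. Write $\mathcal G=\mathcal H\oplus\mathcal H$. Put $\beta=\sqrt{1-\lambda^2}$ and $\ell(x',x'')=\beta x'+\lambda x''$, so that $\|\ell\|=1$. For an affine $q$-Lipschitz mapping $\Phi$ of $\mathcal H$, define

$$N(x)=\mathcal H\times\{\lambda\,\ell x\},\qquad M(x)=x-\big(\beta\,\Phi(\ell x),0\big).\tag{5.6}$$

Then (A2) holds. The mapping $I-M$ is Lipschitz with constant $\beta q=\sqrt{1-\delta^2}<1$, so $M$ is a bi-Lipschitz bijection. For $d=M(s)-M(t)$, the inequality $\|s-t-d\|^2\le(1-\delta^2)\|s-t\|^2$ gives

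$$2\langle d,s-t\rangle\ge\|d\|^2+\delta^2\|s-t\|^2\ge2\delta\|d\|\|s-t\|.$$

Thus (A1) holds.

A point $x$ solves (2.1) if and only if $x''=\lambda\ell x$ and $x'=\beta\Phi(\ell x)$. Equivalently, $x=(\beta z,\lambda z)$ with $z=\Phi(z)$, and then $\ell x=z$.

For an orthonormal sequence $f_1,f_2,\dots$ in $\mathcal H$, take

$$\Phi(z)=\omega f_1+q\sum_{k\ge1}\langle z,f_k\rangle f_{k+1},\qquad\omega=R\sqrt{1-q^2}.$$

Its fixed point is $z^*=\omega\sum_{k\ge1}q^{k-1}f_k$, and $\|s^*\|=\|z^*\|=R$.

We may assume that the method makes exactly $n$ queries $x_1,\dots,x_n$, and we choose the $f_k$ as it runs. After the query $x_i$, choose a unit vector $f_i$ orthogonal to $f_1,\dots,f_{i-1}$ and to $\ell x_1,\dots,\ell x_i$. All later $f_k$ will also be orthogonal to $\ell x_i$, so $M(x_i)$ is already determined by $f_1,\dots,f_i$. After the output, choose the remaining $f_k$ orthogonal to all $\ell x_i$ and to $\ell\hat s$. Then

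$$\|\hat s-s^*\|^2\ge\|\ell\hat s-z^*\|^2\ge\omega^2\sum_{k>n}q^{2k-2}=q^{2n}R^2.$$

The last claim follows from

$$2\ln\frac1q=\ln\Big(1+\frac{\delta^2-\lambda^2}{1-\delta^2}\Big)\le\frac{\delta^2-\lambda^2}{1-\delta^2}.\qquad∎$$

**Remark (5.1).** If $\lambda=\delta<1$, then $q=1$. Taking $\Phi(z)=z+f_1$ in (5.6) gives a problem that satisfies (A1) and (A2) and has no solution. Examples at the thresholds expressed through $\xi$ and $\tau$ were given earlier in [20].

**Remark (5.2).** Theorem (5.2) applies to all deterministic inertial, extragradient and implicit schemes. For $\delta$ bounded away from $1$ and $\varepsilon\le R/2$, it matches Theorem (5.1) up to a constant factor. This optimality concerns the worst case for given $\delta$ and $\lambda$. When $M$ is strongly monotone and Lipschitz with $\delta$ close to $\xi/\tau$, the method of [13] can be faster.

## 6. CONCLUSION

For QVIs satisfying (A2) in dimension at least two, strong monotonicity and Lipschitz continuity can be replaced by δ-monotonicity of a nonconstant operator, with $\lambda<\delta$. Under this condition, a parameter-free implicit projection method converges strongly and linearly.

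In infinite dimension, with $\delta$ bounded away from $1$, the deterministic complexity of this class is $\Theta((\delta^2-\lambda^2)^{-1}\log(R/\varepsilon))$ operator evaluations, the same order as for its affine members. The upper bound uses the constants of the problem and the local step (5.1). We do not know whether a parameter-free method using only ordinary projections can attain it.
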